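\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}

\title{A Counting Proof of Balance for Contextual Memory Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the partition bound of Sun, Beygelzimer, Daum\'e, Langford and Mineiro, the theorem behind the logarithmic running time of their Contextual Memory Tree (CMT). The original proof carries an invariant involving the running error rate through an induction with three cases. We instead count the correctly routed examples once, at the end. This takes a few lines, needs no induction, and gives the full bound for every router, error rate and balance parameter. We also show that the count is tight, and derive the running time.
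\end{abstract}

\section{Introduction}

A tree of learned classifiers is fast only if it is shallow, and a classifier left to itself may send nearly everything to one side. The Contextual Memory Tree \citep{cmt} counters this by biasing the training labels at each node toward the lighter child. The classifier is free to disobey these labels. The main theorem of \citet{cmt}, their \emph{partition bound}, says how much balance survives when it disobeys a fraction $p$ of the time.

More precisely, suppose a node has routed $T$ examples, of which $L$ went left. The labeling rule (\S\ref{sec:cmt}) says ``right'' only when the right side is at most $\lambda$ times as large as the left, for a constant $\lambda$. Our argument has two steps:
\begin{enumerate}
\item The $j$th example to go right found $j-1$ examples on the right and at most $L$ on the left. If it obeyed its label, then $j\le\lambda L+1$.
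\item So the $(1-p)T$ examples that obeyed their labels consist of at most $L$ on the left and at most $\lambda L+1$ on the right.
\end{enumerate}
Solving for $L$ gives the theorem. We state the results in \S\ref{sec:properties} and prove them in Appendix~\ref{app}. The proof of the partition bound is all in \S\ref{app:partition} and uses nothing from the rest of the appendix.

\subsection{Existing Approaches}

\begin{table}[t]
\centering
\begin{tabular}{lcl}
\toprule
 & Allows mistakes & Method\\
\midrule
\citet{cpt} & & induction, two cases\\
\citet{cmt} & \checkmark & induction, three cases, running error rate\\
This paper & \checkmark & one count at the final time\\
\bottomrule
\end{tabular}
\caption{Proofs of balance at a node.}
\label{tab:proofs}
\end{table}

We know of two earlier balance proofs for this rule (Table~\ref{tab:proofs}). The rule comes from the \textbf{conditional probability trees} of \citet{cpt}, where it dictates the route, so that $p=0$. They observe that a sufficiently heavy side is never chosen, which is also our starting point. They then show by induction that each side of a node with $N$ leaves has at most $\kappa N+1-\kappa$ of them, for a constant $\kappa<1$.

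For \textbf{contextual memory trees}, \citet[Appendix A.3]{cmt} extend that induction to routers that err. With $\kappa=\lambda/(1+\lambda)$, their invariant is
\begin{equation}\label{eq:old}
L_t,\,R_t\;\le\;(1-p_t)\kappa N_t+(1-\kappa)+p_tN_t,
\end{equation}
where $L_t$ and $R_t$ are the sizes of the two sides, $N_t=L_t+R_t$, and $p_t$ is the error rate at time $t$. It is checked separately for a heavy side without a mistake, a heavy side with a mistake, and a side that is not heavy. Our count yields an inequality equivalent to \eqref{eq:old}, without having to guess it or maintain it. The later \textbf{Eigen Memory Trees} \citep{emt} use a different mechanism, fixed routers that split at a median.

The counting device is a standard one. Comparing the load that an item found on arrival with a final load is the idea behind the usual analysis of \textbf{list scheduling} \citep{graham}. The analysis of \textbf{upper confidence bound} algorithms \citep{ucb} likewise uses that an event which increments a counter can occur only so often while the counter is below a threshold. Our contribution is to notice that, applied to the correctly routed examples alone, this device replaces the whole induction.

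\section{The Contextual Memory Tree}\label{sec:cmt}

We recall the parts of the construction of \citet{cmt} that the analysis needs. All logarithms are natural.

\subsection{Data Structures}

A CMT is a binary tree whose leaves store \emph{memories}, which are key--value pairs. When $n$ memories are stored, a leaf has capacity $b(n)=\max\{1,c\log n\}$, where $c>0$ is a parameter. (The maximum only prevents splitting a single memory.) A hash map locates the leaf of each memory, and a learned scorer ranks the memories in a leaf.

An internal node has a \emph{router} $g$, an online classifier on keys, and knows the numbers of memories under its two children. In \citet{cmt} routers take values in $\{-1,1\}$. We use only $|g|\le1$, and allow $g$ to change arbitrarily at any time. The balance parameter is $\alpha\in(0,1]$, and we write
\[
\lambda=\exp\Bigl(\frac{1-\alpha}{\alpha}\Bigr).
\]

\subsection{Algorithms}

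A node with $\ell$ memories on its left and $r$ on its right handles an arriving memory with key $x$ as follows.
\begin{enumerate}
\item Compute the label
\begin{equation}\label{eq:label}
y=\operatorname{sign}\bigl((1-\alpha)g(x)+\alpha(\log\ell-\log r)\bigr).
\end{equation}
\item Train $g$ on the example $(x,y)$.
\item Send the memory right if now $g(x)>0$, and left otherwise.
\end{enumerate}
The example is \emph{correct} if it goes right with $y=1$ or left with $y=-1$, and is a \emph{mistake} otherwise.

We take $\log0=-\infty$. Ties in \eqref{eq:label}, including the case $\ell=r=0$, may be broken in any way. \citet{cmt} start their analysis with one default example on each side, both counted as correct. This is the special case in which the first two examples obey their labels.

To \emph{place} a memory, apply these steps from the root down to a leaf. A leaf that exceeds its capacity is split: it becomes an internal node with two new leaves, and its memories are placed starting from that node. The tree has four operations.
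\begin{itemize}
\item \alg{Reroute} removes a random memory, corrects the counts above it, and places it again. If the removal empties a leaf, the sibling of that leaf takes the position of its parent.
\item \alg{Insert} places a new memory and then calls \alg{Reroute} $d$ times.
\item \alg{Query} follows the routers to a leaf, and may make one more descent to explore. From the leaf reached, it returns up to $k$ memories, either the highest scoring or a random set.
\item \alg{Update} trains one router or the scorer on a reward, and then calls \alg{Reroute} $d$ times.
\end{itemize}

\section{Properties}\label{sec:properties}

\subsection{Computational Time}

We first bound the imbalance at a single node, and then convert balance into running time.

\begin{definition}
A partition of a finite set is \textbf{$K$-balanced} if no part has less than a $1/K$ share of the set.
\end{definition}

The \emph{progressive training error} $p$ of a router that has handled $T\ge1$ examples is the fraction of them that were mistakes. As in the original proof, the partition in question is that of these $T$ examples, each of which stays on the side to which it was sent.

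\begin{theorem}[Partition bound]\label{thm:partition}
A router with progressive training error $p$ after $T$ examples has sent at least
\[
\frac{(1-p)T-1}{1+\lambda}
\]
of them to each side. In particular, its partition is $K$-balanced for
\begin{equation}\label{eq:K}
K=\frac{1+\exp(\frac{1-\alpha}{\alpha})}{(1-p)-\bigl(1+\exp(\frac{1-\alpha}{\alpha})\bigr)\frac1T}
\end{equation}
whenever the denominator is positive.
\end{theorem}

See \S\ref{app:partition} for the proof. The second assertion is Theorem~3.3 of \citet{cmt}. The first is slightly stronger, and is an intermediate step in their proof. For large $T$ the balance approaches $(1+\lambda)/(1-p)$, and the count explains both factors: $1+\lambda$ is the imbalance that the labels tolerate, and $1-p$ is the share of the examples that the labels control.

For completeness we also prove the companion result, their Theorem~3.4. Here the argument is essentially theirs.

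\begin{theorem}[Computational time]\label{thm:time}
Consider a CMT built by at most $N$ calls to \alg{Insert}, where $N\ge2$. Suppose that after each placement every internal node splits the memories beneath it in a $K$-balanced way. Charge unit cost for sampling and for each call to a router, the scorer or the hash map. Then, in the worst case, \alg{Query} and \alg{Reroute} take time $O((K+c)\log N)$, \alg{Insert} takes time $O((d+1)(K+c)\log N)$, and \alg{Update} takes time $O(1)$ apart from its calls to \alg{Reroute}.
\end{theorem}

The proof is in \S\ref{app:time}, after a depth bound in \S\ref{app:depth}.

\subsection{Tightness and Removals}

Theorem~\ref{thm:partition} says that a node with $L$ examples on one side has had at most $(1+\lambda)L+1$ correct examples. The integer part of this bound is attained for every $L$ and every number of mistakes (\S\ref{app:tight}).

Both the original proof and ours treat a node from which nothing is removed. Some such restriction is necessary, since \eqref{eq:K} can fail for the stored memories once \alg{Reroute} moves them. In \S\ref{app:removal} we give an example, and show what the count still gives in that setting.

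\section{Conclusion}

A side that ends with $L$ examples never held more than $L$, so the labels can have approved at most $\lambda L+1$ of the examples on the other side. The partition bound is this observation solved for $L$. Because mistakes are left out of the count, their timing and direction never have to be tracked.

\begin{thebibliography}{9}

\bibitem[Auer et~al.(2002)]{ucb}
Auer, P., Cesa-Bianchi, N., and Fischer, P.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Beygelzimer et~al.(2009)]{cpt}
Beygelzimer, A., Langford, J., Lifshits, Y., Sorkin, G., and Strehl, A.
Conditional probability tree estimation analysis and algorithms.
In \emph{UAI}, pp.\ 51--58, 2009. arXiv:0903.4217.

\bibitem[Blum et~al.(1973)]{select}
Blum, M., Floyd, R.~W., Pratt, V., Rivest, R.~L., and Tarjan, R.~E.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7(4):448--461, 1973.

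\bibitem[Graham(1966)]{graham}
Graham, R.~L.
Bounds for certain multiprocessing anomalies.
\emph{Bell System Technical Journal}, 45(9):1563--1581, 1966.

\bibitem[Rucker et~al.(2022)]{emt}
Rucker, M., Ash, J.~T., Langford, J., Mineiro, P., and Momennejad, I.
Eigen memory trees.
arXiv:2210.14077, 2022.

\bibitem[Sun et~al.(2019)]{cmt}
Sun, W., Beygelzimer, A., Daum\'e~III, H., Langford, J., and Mineiro, P.
Contextual memory trees.
In \emph{ICML}, PMLR 97:6026--6035, 2019. arXiv:1807.06473.

\end{thebibliography}

\appendix
\section{Theorems and proofs}\label{app}

\subsection{Partitioning}\label{app:partition}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Since $g\le1$, rule \eqref{eq:label} gives $y=-1$ whenever $\alpha\log(r/\ell)>1-\alpha$. Thus
\begin{equation}\label{eq:key}
y=1\quad\Longrightarrow\quad r\le\lambda\ell.
\end{equation}
Let $L$ be the number of the $T$ examples that went left. When the $j$th example to go right arrived, the counts were $r=j-1$ and $\ell\le L$. If that example was correct, then \eqref{eq:key} gives $j\le\lambda L+1$. So at most $\lambda L+1$ correct examples went right, and at most $L$ went left:
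\[
(1-p)T\;\le\;(1+\lambda)L+1.
\]
Exchanging left and right, and using $g\ge-1$, gives the same bound for the other side. Each side therefore has a share of at least
\[
\frac{1-p}{1+\lambda}-\frac{1}{(1+\lambda)T}\;\ge\;\frac{1-p}{1+\lambda}-\frac1T\;=\;\frac1K.\qedhere
\]
\end{proof}

\subsection{Depth of $K$-partitions}\label{app:depth}

\begin{lemma}\label{lem:depth}
If a tree holds between $1$ and $N$ memories and all its internal nodes are $K$-balanced, then no leaf is deeper than $K\log N$.
\end{lemma}

\begin{proof}
A child holds between a $1/K$ and a $1-1/K$ share of its parent's memories. A leaf at depth $h$ is therefore nonempty and holds at most $N(1-1/K)^h\le Ne^{-h/K}$ memories. Hence $e^{h/K}\le N$.
\end{proof}

\subsection{Computational bound proof}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Removing a memory does not increase the depth. By Lemma~\ref{lem:depth}, every walk between the root and a leaf thus costs $O(K\log N)$.

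Every removed memory is put back at once, so the capacity never decreases from one placement to the next. A leaf that overflows therefore does so by a single memory. Its split is balanced, so each new leaf misses at least one of its memories and is within capacity. Hence a placement causes at most one split, at cost $O(b(N))$, and ends with at most $b(N)\le1+c\log N$ memories in each leaf.

A placement is one walk and at most one split, so it costs $O((K+c)\log N)$. \alg{Reroute} is one walk and one placement, and \alg{Insert} is one placement and $d$ calls to \alg{Reroute}. \alg{Query} makes at most two walks and then scores and selects within one leaf. This last step costs $O(b(N))$, because the $k$ largest of $s$ numbers can be found in time $O(s)$ \citep{select}, as can a random $k$-subset. \alg{Update} makes one training call before its calls to \alg{Reroute}.
\end{proof}

\subsection{Tightness}\label{app:tight}

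\begin{claim}
Let ties be broken toward $y=1$. For all $\alpha\in(0,1]$ and all integers $L,m\ge0$, some router sends $L$ examples left, makes $m$ mistakes, and has exactly $\lfloor(1+\lambda)L+1\rfloor$ correct examples.
\end{claim}

\begin{proof}
Let the router output $1$ on each key before training on it. Then $y=1$ exactly when $r\le\lambda\ell$. Let it obey its labels until the label $-1$ is about to be issued for the $(L+1)$st time. This moment arrives, because a run of labels $1$ increases $r$ while $\ell$ stays fixed. Now $\ell=L$ and $r>\lambda L$. Also $r\le\lambda L+1$ by the count in \S\ref{app:partition}, so $r=\lfloor\lambda L\rfloor+1$. Finally, let the router send $m$ further examples right. All of them have label $-1$ and are mistakes.
\end{proof}

\subsection{Removals}\label{app:removal}

To see that \eqref{eq:K} can fail under \alg{Reroute}, take $\alpha=1$ and a root that has reached counts $(n,n)$ without mistakes, where $n\ge2$. A \alg{Reroute} with no mistake at the root restores these counts. Perform $s$ such calls, followed by $n-1$ calls that each happen to draw a memory from the left and send it right. The counts are now $(1,2n-1)$. The root has made $n-1$ mistakes on $T=3n-1+s$ examples, so \eqref{eq:K} tends to $2$ as $s\to\infty$, while the left share is $1/(2n)\le1/4$.

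The count itself survives if the final size of a side is replaced by its peak size.

\begin{claim}
Allow arbitrary removals. At a given node, let $L$ be the current left count and $L^*$ the largest left count so far. Let $C$ be the number of memories beneath the node whose latest passage through it was correct. Then $C\le L+\lambda L^*+1$, and symmetrically for the right side.
\end{claim}

\begin{proof}
Order the memories now on the right by their latest arrival. The $j$th of them arrived when $r\ge j-1$ and $\ell\le L^*$. If it was correct, then \eqref{eq:key} gives $j\le\lambda L^*+1$. At most $L$ further correct memories lie on the left.
\end{proof}

Without removals we have $L^*=L$ and $C=(1-p)T$, which recovers Theorem~\ref{thm:partition}.

\end{document}
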